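# A sharp cube-root detection boundary for monitoring risk prediction algorithms when clinician trust responds to outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that predicts untreated risk can be checked directly only on the patients whom clinicians leave untreated. Feng et al. (2022) showed that conditional exchangeability lets one monitor these patients without modeling treatment decisions. We show that this approach has an unavoidable cost when there are many unknown baselines.

Suppose each of $k$ clinicians has an unknown baseline risk, supplies $m$ untreated binary outcomes, and is then monitored for $m(K-1)$ more patients. Before each of these patients, she may switch permanently to treating. The switching probability is at most $a/m$ and depends on past outcomes in an unknown, clinician-specific way. Let $K$ be fixed and $a$ bounded, and let $ka^2$ be $O(m^3)$ but larger than every power of $\log k$. Then the smallest detectable common shift in risk has order

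$$\frac1{\sqrt m}\left(\sqrt{\frac2\pi}\;\frac{a\log(ka^2)}{k}\right)^{1/3}.$$

The constant is exact when $a\le(\log K)/(6(K-1))$. The parametric order $(mk)^{-1/2}$ returns if the baselines are known, if the switching probabilities are known, or if switching is independent of outcomes.

## 1 Introduction

Hospitals that deploy a risk prediction algorithm need to know when its calibration has changed. This is complicated by confounding medical interventions (CMI): an alert prompts treatment, and treatment hides the outcome that was predicted.

Feng et al. (2022) proposed monitoring conditional performance among patients who receive the standard of care (SOC). Their score-based cumulative sum (CUSUM) procedure is designed for settings where clinician trust evolves and the baseline performance is unknown. It needs no treatment propensities. With a fixed number of parameters and under regularity conditions, they derive its null limit and prove consistency against fixed shifts.

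We ask how sensitive any such procedure can be. For example, suppose a health system runs an alert silently until each of its $k$ clinicians has seen $m$ flagged patients. Case mix varies, so each clinician has her own baseline risk. The alert then goes live, and from time to time a clinician decides to treat all her flagged patients from then on. She may be more inclined to do so after seeing more adverse events than she expected. Meanwhile, a change in the data pipeline may shift the risk of flagged patients by $\delta$ throughout the system.

This setting looks favorable. Conditional exchangeability holds, the model is correctly specified, and most clinicians may never switch. With about $mk$ untreated patients, one would expect to detect shifts of order $(mk)^{-1/2}$.

We prove that this is impossible. Suppose the per-patient switching probability is at most $a/m$, with $a$ fixed, $k\to\infty$ and $k=O(m^3)$. Then the detection boundary has order $m^{-1/2}(\log k/k)^{1/3}$, and we find its exact constant when $a$ is below an explicit bound. A chart that compares two short adjacent windows attains the boundary. Below it, longer monitoring does not help.

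The loss comes from the combination of unknown baselines, unknown propensities and outcome-dependent trust. Removing any one of them restores the parametric rate. In the same regime, a score-based CUSUM with a constant control limit that prevents false alarms misses shifts of size $o(m^{-1/2})$, however large $k$ is. Our results therefore show how much that procedure can be improved, and where improvement must stop.

## 2 The monitoring problem

### 2.1 The stratified CMI setting

Fix an integer $K\ge2$. In round $t=1,\dots,mK$, clinician $j=1,\dots,k$ sees one flagged patient. Let $Y_{j,t}\in\{0,1\}$ be the patient's potential outcome under SOC. Let $R_{j,t}=1$ if the patient receives SOC and $R_{j,t}=0$ otherwise. The monitor observes $(R_{j,t},R_{j,t}Y_{j,t})$.

The first $m$ rounds are non-contaminated, so $R_{j,t}=1$ for $t\le m$. Switching is permanent, so $R_{j,t}$ is nonincreasing in $t$. Let $\mathcal F_t$ be generated by all treatments and potential outcomes through round $t$. Table 1 in the Appendix lists the main symbols.

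**Assumption 2.1 (Conditional exchangeability).** Given $\mathcal F_{t-1}$ and $(R_{j,t})_{j\le k}$, the outcomes in round $t$ are independent, with

$$Y_{j,t}\sim\operatorname{Bernoulli}\big(\theta_j+\delta\,\mathbf 1\{t\ge\kappa\}\big),\qquad \theta_j,\ \theta_j+\delta\in[0,1].$$

**Assumption 2.2 (Bounded switching hazard).** Given $\mathcal F_{t-1}$, the variables $R_{1,t},\dots,R_{k,t}$ are independent, and

$$h_{j,t}:=\Pr(R_{j,t}<R_{j,t-1}\mid\mathcal F_{t-1})\le\lambda:=a/m.$$

The bound $a>0$ is known. The baselines $\theta_j$ and the hazards $h_{j,t}$ are not.

This is a special case of the stratified problem of Feng et al. (2022), with the clinician as the stratifying variable and a shift on the risk scale. Our lower bounds therefore apply to every larger model that contains it. Positivity also holds at the level of clinicians: each one stays with SOC throughout with probability at least $(1-\lambda)^{m(K-1)}\approx e^{-a(K-1)}$.

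Let $\mathcal H_0$ contain all laws satisfying both assumptions with $\delta=0$. Let $\mathcal H_1(\rho)$ contain those with $|\delta|\ge\rho$ and $m<\kappa\le m(K-\frac12)$. A monitoring procedure is a possibly randomized alarm time $\hat T$ based on the observed data. Its false alarm rate is

$$\operatorname{FA}(\hat T)=\sup_{P\in\mathcal H_0}P(\hat T\le mK).$$

### 2.2 The asymptotic regime

All limits are taken as $k,m\to\infty$, and $a$ may vary with them.

**Assumption 2.3.** We have $a=O(1)$, $ka^2=O(m^3)$ and $\log(ka^2)/\log\log k\to\infty$.

For fixed $a$, this only requires $k=O(m^3)$. Put $L=\log(ka^2)$. For a baseline of length $n$, define

$$\ell_n=\frac{\lambda}{\sqrt{8\pi n}},\qquad \delta_n=\Big(\frac{4\ell_nL}{k}\Big)^{1/3},\qquad w_n=\Big\lceil\frac{\delta_n}{4\ell_n}\Big\rceil .$$

The boundary will be

$$\delta_*:=\delta_m=\frac1{\sqrt m}\left(\sqrt{\frac2\pi}\;\frac{aL}{k}\right)^{1/3}.$$

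If $n\asymp m$, then $w_n\asymp m\,(L/(ka^2))^{1/3}\to\infty$ by Assumption 2.3, and

$$4\ell_nw_n\sim\delta_n,\qquad kw_n\delta_n^2\sim L,\qquad \log(m/w_n)\sim L/3. \tag{1}$$

## 3 Shifts that no procedure can detect

We first give the intuition. Proofs are deferred to the Appendix.

A clinician's baseline event rate misses $\theta_j$ by about $m^{-1/2}$. If those who switch tend to have had unlucky baselines, the average residual of the remaining clinicians drifts upward. The drift can be as large as $\ell_m$ per round, in either direction.

Opposite drifts under the null and the alternative absorb a jump of size $\delta$ within $w=\delta/(4\ell_m)$ rounds on each side of the changepoint. These rounds carry information of order $kw\delta^2$, which is cubic in $\delta$. The main work is to choose the hazards so that the switching times and all later outcomes carry essentially no further information.

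### 3.1 Unknown changepoint

**Theorem 3.1.** *Suppose Assumption 2.3 holds, and fix $\eta\in(0,1)$. Every sequence of monitoring procedures satisfies*

$$\inf_{P\in\mathcal H_1((1-\eta)\delta_*)}P(\hat T\le mK)\le\operatorname{FA}(\hat T)+o(1).$$

The proof uses only changepoints with $\kappa-m=o(m)$. It remains valid if monitoring is prolonged arbitrarily. It also remains valid if the monitor is finally told the exact current risk of every clinician who has not switched.

### 3.2 Known changepoint, with no feedback under the alternative

In Theorem 3.1, the change occurs while clinicians are behaving in a way that masks it. The cube root does not depend on this coincidence. It is already forced by the need to control false alarms.

**Theorem 3.2.** *Suppose Assumption 2.3 holds. Let $\kappa\in(m,m(K-\frac12)]$ and $\delta>0$ be known, with*

$$\delta=o\big(m^{-1/2}(a/k)^{1/3}\big).$$

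*Let $P_\theta$ be the law with baselines $\theta$ and this shift, in which every clinician has switching hazard $0$ before round $\kappa$ and $\lambda/2$ from then on, regardless of outcomes. Every sequence of monitoring procedures satisfies*

$$\inf_\theta P_\theta(\hat T\le mK)\le\operatorname{FA}(\hat T)+o(1).$$

## 4 A local score chart

Selection moves the average residual gradually, whereas a structural change moves it at once. We therefore compare adjacent windows.

Fix $\eta\in(0,1)$. We run one chart for each positive multiple $n$ of $\lfloor\eta m/8\rfloor$ below $mK$, so the number of charts is bounded. Let $\bar Y_{j,n}$ be the mean of $Y_{j,1},\dots,Y_{j,n}$. Chart $n$ uses the nonanticipating residuals

$$X_t=\frac1k\sum_{j=1}^kR_{j,t}\,(Y_{j,t}-\bar Y_{j,n}),\qquad t>n.$$

These are observable because switching is permanent. For a candidate changepoint $c$, define

$$D_n(c)=\sum_{i=0}^{w_n-1}g_i\,(X_{c+i}-X_{c-1-i}),\qquad g_i=\frac{2(w_n-i)}{w_n(w_n+1)}.$$

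The candidates are the multiples of $\lceil w_n/L\rceil$ with $n+w_n<c\le mK-w_n+1$. Candidate $c$ is examined in round $c+w_n-1$. The procedure raises an alarm the first time that some chart has

$$|D_n(c)|>\Big(\frac56+\frac\eta4\Big)\delta_n. \tag{2}$$

**Theorem 4.1.** *Suppose Assumption 2.3 holds. Procedure (2) has $\operatorname{FA}(\hat T)\to0$. Moreover, $P(\kappa\le\hat T\le\kappa+w_\kappa)\to1$ uniformly over laws satisfying Assumptions 2.1 and 2.2 with $m<\kappa\le m(K-\frac12)$ and*

$$|\delta|\ge(1+\eta)\,e^{a(\kappa/m-1)}\,(m/\kappa)^{1/6}\,\delta_*. \tag{3}$$

The two factors involving $\kappa$ reflect the loss of clinicians and the growth of the baseline sample. Both are bounded, so $\delta_*$ is the minimax order for every bounded $a$.

By concavity, $\log x\ge(x-1)(\log K)/(K-1)$ on $[1,K]$. The product of the two factors is therefore at most one when $a\le(\log K)/(6(K-1))$. Together with Theorem 3.1, this gives the exact boundary.

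**Corollary 4.2.** *Suppose Assumption 2.3 holds and $a\le(\log K)/(6(K-1))$. For fixed $x>0$,*

$$\inf_{\hat T}\Big\{\operatorname{FA}(\hat T)+\sup_{P\in\mathcal H_1(x\delta_*)}P(\hat T>mK)\Big\}\longrightarrow\begin{cases}1,&x<1,\\0,&x>1.\end{cases}$$

For $K=4$, the condition on $a$ allows about 20% of clinicians to switch.

## 5 Where the loss comes from

### 5.1 When the parametric rate is attainable

**Proposition 5.1.** *Let $a=O(1)$ and $\rho\sqrt{mk}\to\infty$. Both error probabilities for testing $\mathcal H_0$ against $\mathcal H_1(\rho)$ can be made to vanish uniformly in each of the following cases:*

*(a) the baselines $\theta_j$ are known;*

*(b) both hypotheses are restricted to laws in which the switching times are independent of the potential outcomes;*

*(c) the hazards $h_{j,t}$ are observed;*

*(d) $ka^2=O(1)$.*

Case (d) shows that some growth condition on $ka^2$ is necessary in Assumption 2.3.

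### 5.2 The score-based CUSUM

Take clinician-specific intercepts and a common shift in log odds. The plug-in statistic of Feng et al. (2022), batched by round, is then

$$C(t)=\max_{m<t'\le t}\Big|\sum_{u=t'}^t\sum_{j=1}^kR_{j,u}\,(Y_{j,u}-\bar Y_{j,u-1})\Big|.$$

We evaluate it at $\theta_j\equiv\frac12$, where a common shift in risk is also a common shift in log odds.

**Proposition 5.2.** *Suppose Assumptions 2.1–2.3 hold and $\theta_j\equiv\frac12$. There are a constant $c_0>0$ and a null law under which $\Pr\{C(mK)\ge c_0ka\sqrt m\}\to1$. If instead the switching times are independent of the potential outcomes, then*

$$\max_tC(t)\le Kkm|\delta|+O_p(\sqrt{km}).$$

Control limits of order $\sqrt{km}$, the scale of the statistic without feedback, thus produce a false alarm with probability tending to one. A constant limit high enough to prevent this misses shifts of size $o(a/\sqrt m)$. The local chart improves on $a/\sqrt m$ by a factor of order $(ka^2/L)^{1/3}$. There is no conflict with the theorems of Feng et al., which keep the dimension fixed.

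## 6 Related work

Feng et al. (2022) introduced the monitoring problem studied here and gave a procedure for it, but no lower bounds. Feng et al. (2024) compare monitoring strategies from a causal viewpoint. Shi et al. (2026) study staggered adoption of an algorithm by clinicians, with the different goal of estimating the effect of its use.

In econometric terms, our model is a fixed-effects panel with heterogeneous feedback (Chamberlain, 2022). The bias caused by selection on transitory outcomes is classical (Ashenfelter, 1978). Bonhomme, Dano and Graham (2023) prove failure of point identification in short binary panels with feedback, under conditions that exclude staggered adoption. Their 2025 paper characterizes the moment conditions that are robust to feedback. Czarnowske and Stammann (2026) correct feedback bias from selection in long panels under mixing conditions. Okubo (2026) characterizes when attrition and a location shift are observationally equivalent in panels with refreshment samples. To our knowledge, neither the cube-root rate under a bounded hazard nor its constant has appeared before.

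Adaptive designs are also known to make a single regression coefficient harder to estimate in high dimensions (Khamaru et al., 2021; see also Lin et al., 2023). That lower bound allows an arbitrary adaptive design. Here the design can change only through rare, permanent switches.

Several of our tools are borrowed. Lower bounds that tie an unknown sampling mechanism to the nuisance parameter go back to Robins and Ritov (1997). Prescribing a posterior and then solving for the mechanism that produces it is the splitting idea of Aumann and Maschler (1995). Rates for separating a jump from a Hölder trend appear in Bibinger, Jirak and Vetter (2017). Optimal kernels and averaged likelihood ratios are the standard route to exact testing constants (Lepski and Tsybakov, 2000; Dümbgen and Spokoiny, 2001). Our model contains no trend. The new step is to show that selection can imitate one in the full law of the data.

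## 7 Discussion

Conditional exchangeability makes the likelihood factorize, but it does not make ignorance of the propensities free. In our model, under Assumption 2.3, the price is a factor of order $(ka^2)^{1/6}L^{1/3}$ in the smallest detectable shift. A shift above the threshold (3) is found within $o(m)$ rounds, while one below $\delta_*$ may never be found.

The results have limits. They are asymptotic and worst-case, and we have not studied finite-sample performance. The lower bounds use permanent switching, with rules that differ across clinicians in a way related to their true risks. They do not cover a rule known to be shared by all clinicians. The exact constant is open for $a>(\log K)/(6(K-1))$. We also do not treat $ka^2\gg m^3$, or $ka^2$ diverging only polylogarithmically in $k$.

---

# Appendix

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $k,\ m,\ mK$ | Number of clinicians, baseline length, final round |
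| $\theta_j,\ \delta,\ \kappa$ | Baseline risk, common shift, changepoint |
| $R_{j,t},\ h_{j,t}$ | SOC indicator, switching hazard |
| $\lambda=a/m$ | Bound on the hazard |
| $\ell_n,\ w_n,\ \delta_n$ | Drift, window and boundary for a baseline of length $n$ |
| $L,\ \Lambda$ | $\log(ka^2)$ and $\log k$ |

We use two published inequalities for martingale differences $V_1,\dots,V_n$.

- If each $V_i$ lies, given the past, in an interval of fixed length $c_i$, then $\Pr(\max_{t}|\sum_{i\le t}V_i|\ge x)\le2\exp(-2x^2/\sum_ic_i^2)$. This is the maximal martingale form of Hoeffding's (1963) inequality.
- For $1\le p\le2$, we have $\mathbb E|\sum_iV_i|^p\le2\sum_i\mathbb E|V_i|^p$ (von Bahr and Esseen, 1965).

## A Proofs of the lower bounds

We prove both theorems with one construction.

- **Case I** (Theorem 3.1) has $\delta=(1-\eta)\delta_*$.
- **Case II** (Theorem 3.2) has $\delta=o((\ell_m/k)^{1/3})$ and $\kappa=m+1$.

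Taking $\kappa=m+1$ in Case II loses no generality. Otherwise, forbid switching before $\kappa$ and replace $m$ by $\kappa-1$, keeping $\lambda$. This changes $m$ and $a$ by bounded factors.

Put $\Lambda=\log k$, $\nu=\sqrt{2/\pi}$ and $\Delta=2\sqrt m\,\delta$. Define

$$w=\Big\lceil\frac{\delta}{4\ell_m(1-1/\Lambda)}\Big\rceil,\qquad s=\frac{\Delta}{4\nu w},\qquad B=\lceil\Lambda^2\rceil w,\qquad M=\lceil m\Lambda^{-8}\rceil.$$

Since $4\ell_m=\nu\lambda/\sqrt m$, we have

$$s\le(1-1/\Lambda)\,\lambda/2. \tag{4}$$

Call a quantity *negligible* if it is $O(\Lambda^{-p})$ for every $p$. By Assumption 2.3, $w_m/m$ is negligible. Since $w=O(w_m)$, so are $1/m$, $B/m$, $s$ and $\Delta$.

We use $N$ consecutive blocks of $B$ rounds, starting after round $m$ and ending at $T_0=m+NB\le m+M$. In Case I, take $N=\lfloor M/B\rfloor$. In Case II, take $N=1$. In both cases $N\le k$ for large $k$. In Case I, (1) and Assumption 2.3 give

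$$w\to\infty,\qquad k\delta^2w\sim(1-\eta)^3L,\qquad\log N\sim L/3. \tag{5}$$

Clinicians will be independent and identically distributed, so we drop the index $j$. Draw $\theta\sim\operatorname{Beta}(M,M)$. The *current risk* is $\theta$ before a change and $\min(\theta+\delta,1)$ after it. All bounds below hold for large $k$, uniformly over blocks and over the stated histories.

### A.1 The reference posterior

For a history $y_{1:t}$ with sum $S_t$, let $\beta_t$ be the $\operatorname{Beta}(M+S_t,M+t-S_t)$ density. Its mean is $\mu_t=(M+S_t)/(2M+t)$. For $m\le t\le T_0$, call the history *regular* if

$$|\mu_{t'}-\tfrac12|\le\Lambda^{-8}\quad\text{and}\quad\sqrt m\,|\mu_{t'}-\mu_{t''}|\le\Lambda^{-8}$$

for all $t',t''\in[m,t]$ with $|t'-t''|\le B$.

**Lemma A.1.** *With or without a change after round $m$, the event that $\theta\le\frac34$ and $Y_{1:T_0}$ is regular has probability $1-o(1/k)$.*

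*Proof.* The variable $\theta$ is distributed as the median of $2M-1$ independent uniforms. By Hoeffding's inequality, the following statements hold together, except with probability $O(ke^{-\Lambda^2})=o(1/k)$:

1. $|\theta-\frac12|\le\Lambda/\sqrt M$.
2. The partial sums of the outcomes, centered at their current risks, are bounded by $\Lambda\sqrt m$ up to time $T_0$.
3. Within each block, these sums move by at most $\Lambda\sqrt B$ from their starting value.

Statements 1 and 2, with $\delta\le m^{-1/2}$, give $\mu_t-\theta=O(\Lambda/\sqrt m)$ for $m\le t\le T_0$. Hence $\mu_t-\frac12$ is negligible. For $t'<t''\le t'+B$, statement 3 then gives

$$(2M+t'')(\mu_{t''}-\mu_{t'})=\sum_{t=t'+1}^{t''}(Y_t-\mu_{t'})=O\big(\Lambda\sqrt B+B\Lambda/\sqrt m\big).$$

So $\sqrt m\,|\mu_{t''}-\mu_{t'}|=O(\Lambda\sqrt{B/m})$, which is negligible. ∎

In the block consisting of rounds $u+1,\dots,u+B$, we represent a risk $r$ by $z=2\sqrt m\,(r-\mu_u)$. Let $f_t$ be the density of $z$ under $\beta_t$. Let $Z$ be standard normal.

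**Lemma A.2.** *Let $u\le t\le u+B$, and let $y_{1:t}$ be regular. Then*

$$(\log f_t)'(z)=-z+O(\Lambda^{-7})\ \text{ for }|z|\le2\Lambda,\qquad\int_{|z|>\Lambda/2}f_t=o(1/k). \tag{6}$$

*If $\|\varphi\|_\infty=O(\Delta\Lambda)$, the density $q\propto f_te^{\varphi}$ satisfies*

$$\int zq=\int zf_t+\mathbb E[Z\varphi(Z)]+O(\Delta\Lambda^{-5}),\qquad\int\operatorname{sgn}(z)\,q=O(\Lambda^{-6}). \tag{7}$$

*Proof.* Differentiating the beta density gives

$$(\log f_t)'(z)=\frac{(2M+t)(\mu_t-r)+2r-1}{2\sqrt m\;r(1-r)}.$$

For $|z|\le2\Lambda$, regularity gives $r=\frac12+O(\Lambda^{-8})$ and $2\sqrt m\,(\mu_t-r)=-z+O(\Lambda^{-8})$. Also $(2M+t)/m=1+O(\Lambda^{-8})$. This proves the first part of (6).

Integrating, $f_t(z)=f_t(0)e^{-z^2/2}(1+O(\Lambda^{-6}))$ on this range, and in particular $f_t(0)=O(1)$. The density $f_t$ is log-concave, so beyond $\pm\Lambda/2$ it decays at least at unit exponential rate. Therefore

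$$\int_{|z|>\Lambda/2}(1+|z|)f_t=O(\Lambda e^{-\Lambda^2/8})=o(1/k).$$

Normalization now gives $f_t(0)=(2\pi)^{-1/2}+O(\Lambda^{-6})$, and hence

$$\int(1+|z|)\,\big|f_t(z)-(2\pi)^{-1/2}e^{-z^2/2}\big|\,dz=O(\Lambda^{-6}).$$

It follows that

$$\int zq-\int zf_t=\frac{\operatorname{Cov}_{f_t}(z,e^\varphi-1)}{\int f_te^\varphi}=\mathbb E[Z\varphi(Z)]+O\big(\Lambda^{-6}\|\varphi\|_\infty+\|\varphi\|_\infty^2\big).$$

Similarly, $\int\operatorname{sgn}(z)\,q=O(\Lambda^{-6}+\|\varphi\|_\infty)$. Since $\Delta$ is negligible, (7) follows. ∎

### A.2 The switching rules

We prescribe the posterior of the current risk among clinicians who have not switched, and then solve for the hazard. In round $t=u+\tau$, just before the outcome is seen, the target posterior is proportional to $f_{t-1}e^{\varphi_\tau}$. We call $\varphi_\tau$ the *tilt* and set $\varphi_0=0$. Superscripts $0$ and $1$ refer to the null and the alternative.

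Let $v_\tau=\min\{1,(B-\tau)/(B-4w)\}$. This equals one for $\tau\le4w$ and then falls linearly to $v_B=0$.

**Case I.** The null uses, in every block,

$$\varphi^0_\tau=v_\tau\,s\min(\tau,2w)\operatorname{sgn}z.$$

Alternative $i\in\{1,\dots,N\}$ uses the same tilts outside block $i$. In block $i$, it has changepoint $\kappa=u+w+1$ and uses

$$\varphi^1_\tau=-\varphi^0_\tau+v_\tau\mathbf 1\{\tau>w\}\,\chi.$$

**Case II.** The null and the single alternative use

$$\varphi^0_\tau=v_\tau\,s\min(\tau,4w)\operatorname{sgn}z+(1-v_\tau)\chi,\qquad\varphi^1_\tau=\chi.$$

In both cases, $\chi$ records the effect of the shift on the posterior:

$$\chi(z)=\mathbf 1\{|z|\le\Lambda\}\log\frac{G(z-\Delta)}{G(z)},\qquad G=\begin{cases}f_{\kappa-1}\,e^{-sw\operatorname{sgn}z}&\text{in Case I},\\ f_m&\text{in Case II}.\end{cases}$$

It depends on the data only through $y_{1:\kappa-1}$. By (6) and $sw=O(\Delta)$, on regular histories and for $|z|\le\Lambda$,

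$$\chi(z)=\Delta z+O(\Delta\Lambda^{-7})+O(\Delta)\,\mathbf 1\{0\le z\le\Delta\}.$$

Consequently

$$\|\chi\|_\infty=O(\Delta\Lambda),\qquad\mathbb E[Z\chi(Z)]=\Delta+O(\Delta\Lambda^{-7}), \tag{8}$$

and Lemma A.2 applies to all the tilts.

Set $\varphi_\tau^-=\varphi_{\tau-1}$, except at the changepoint of an alternative, where $\varphi_\tau^-=\varphi_{\tau-1}+\chi$. Let $q_t^-\propto f_{t-1}e^{\varphi_\tau^-}$ and $\zeta_\tau=\varphi_\tau-\varphi^-_\tau$. If $y_{1:t-1}$ is regular, a clinician who has not yet switched and whose current risk is $z$ uses the hazard

$$h_t=1-\Big(1-\frac\lambda2\Big)\frac{e^{\zeta_\tau(z)}}{\int e^{\zeta_\tau}q_t^-}. \tag{9}$$

After an irregular history, and after time $T_0$, she uses $h_t=\lambda/2$.

For fixed $(\theta,\delta,\kappa)$, this rule depends only on past outcomes, so Assumption 2.1 holds. Under the alternative of Case II we have $\zeta_\tau\equiv0$. The hazard there is identically $\lambda/2$, as Theorem 3.2 requires.

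**Lemma A.3.** *The hazard (9) lies in $[0,\lambda]$ for every $z$.*

*Proof.* We have $(1-\frac\lambda2)e^{\lambda/2}\le1$ and $(1-\frac\lambda2)e^{-\lambda/2}\ge1-\lambda$. It therefore suffices to show that

$$\Big\|\zeta_\tau-\log\int e^{\zeta_\tau}q_t^-\Big\|_\infty\le\lambda/2.$$

For $\tau\le4w$, the function $\zeta_\tau$ is either $0$ or $\pm s\operatorname{sgn}z$. By (7), the logarithm is $O(s\Lambda^{-6}+s^2)$, so the bound follows from (4). For $\tau>4w$, (8) gives $\|\zeta_\tau\|_\infty=O(\Delta\Lambda/B)=O(\lambda/\Lambda)$. ∎

### A.3 The law of the observed data

Let $P_0,P_1,\dots,P_N$ be the resulting mixture laws for all $k$ clinicians. Define a clinician's *record* as her observed data through time $T_0$, cut off at the first irregular history if there is one.

**Lemma A.4.** *There are laws $Q_0,\dots,Q_N$ for the records, with independent clinicians, that have the following properties.*

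*(i) For every procedure, there is a $[0,1]$-valued function $\psi$ of the records such that $P_i(\hat T\le mK)=\mathbb E_{Q_i}\psi+o(1)$, uniformly in $i$.*

*(ii) The baseline data have the same law under every $Q_i$. After a regular history without a switch, the switching probability is exactly $\lambda/2$ under every $Q_i$.*

*(iii) The conditional outcome probabilities under $Q_i$ and $Q_0$ agree outside block $i$. In round $u+\tau$ of block $i$, both are $\frac12+o(1)$, and they differ by $\delta\,(d_\tau+O(\Lambda^{-5}))$, where*

$$d_\tau=\begin{cases}\mathbf 1\{\tau>w\}-\min(\tau,2w)/(2w)&\text{in Case I},\\1-\min(\tau,4w)/(4w)&\text{in Case II}.\end{cases}$$

*Proof.* We modify each alternative in one place. If a clinician reaches the changepoint with a regular history and without switching, we draw her new risk afresh from $q_\kappa^-$ instead of adding $\delta$. Let $Q_i$ be the law of the records in the modified model. The null needs no modification.

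*Posteriors.* We claim that, given a regular $y_{1:t-1}$ and $R_{t-1}=1$, the risk in round $t$ has density $q_t^-$. This holds at $t=m+1$, by conjugacy or by the fresh draw. Suppose it holds at $t$.

Integrating (9) against $q_t^-$ shows that the switching probability is $\lambda/2$, which gives (ii). By Bayes' rule, the density given $R_t=1$ is $q_t\propto f_{t-1}e^{\varphi_\tau}$. The outcome probability is therefore

$$\mu_u+\frac1{2\sqrt m}\int zq_t. \tag{10}$$

After the outcome, the density is proportional to $f_te^{\varphi_\tau}$. This is $q^-_{t+1}$, unless $t+1$ is the changepoint, where the fresh draw restores the claim. In Case I we have $\varphi_B=0$, so the induction passes from one block to the next.

*Outcome probabilities.* Outside block $i$, the tilts under $Q_i$ and $Q_0$ are the same functions of the history, so (10) is the same. Inside block $i$, use (8), $\mathbb E|Z|=\nu$ and $\nu s=\Delta/(4w)$ to obtain

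$$\mathbb E\big[Z(\varphi_\tau^1-\varphi_\tau^0)(Z)\big]=\Delta v_\tau d_\tau+O(\Delta\Lambda^{-7}).$$

Here $v_\tau d_\tau=d_\tau$, because $d_\tau=0$ for $\tau\ge4w$. Part (iii) follows from (7) and (10).

*Cost of the modification.* The original and modified models agree before $\kappa$. Given a regular $y_{1:\kappa-1}$ and no switch, the old risk therefore has density proportional to $G$. Adding $\delta$ produces a density proportional to $G(\cdot-\Delta)$. The fresh draw has density proportional to $Ge^\chi$.

These two functions are equal on $[-\Lambda,\Lambda]$. Each has total mass $1+o(1)$, and by (6) each has mass $o(1/k)$ outside that interval. Capping the risk at one affects only this outside region. The two laws of the new risk are thus within $o(1/k)$ in total variation. Given the history, later data depend on $\theta$ only through the new risk. Summing over clinicians, the modification changes the law of all the data by $o(1)$.

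*Later data.* Given an uncut record without a switch, the current risk has density proportional to $f_{T_0}e^{\varphi_B}$. The final tilt is $0$ in Case I and $\chi$ in Case II, under every hypothesis. Hence, in the modified models, the conditional law of all later data given uncut records does not depend on $i$.

Let $\psi$ be the corresponding conditional alarm probability, and set $\psi=0$ if any record is cut. By Lemma A.1 and the total variation bound, some record is cut with probability $o(1)$. This proves (i). ∎

The last step does not depend on the length of monitoring, and it covers the current risks of the remaining clinicians. This justifies the remarks after Theorem 3.1.

### A.4 Proofs of Theorems 3.1 and 3.2

By Lemma A.3, $P_0$ is a mixture of null laws. By Lemmas A.1 and A.3, each $P_i$ with $i\ge1$ is a mixture of the required alternatives, apart from mass $o(1)$. Write $\mathrm{LR}_i=dQ_i/dQ_0$. By Lemma A.4(i), it suffices to prove

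$$\mathbb E_{Q_0}\Big|\frac1N\sum_{i=1}^N\mathrm{LR}_i-1\Big|\to0. \tag{11}$$

By parts (ii) and (iii) of that lemma, $\mathrm{LR}_i$ is a product of Bernoulli likelihood ratios over the outcomes recorded in block $i$. It has conditional mean one given the data before that block. The variables $\mathrm{LR}_i-1$ are therefore martingale differences under $Q_0$.

Fix $\gamma\in(0,1]$. If $p,p'=\frac12+o(1)$, Taylor's theorem gives

$$p\Big(\frac{p'}p\Big)^{1+\gamma}+(1-p)\Big(\frac{1-p'}{1-p}\Big)^{1+\gamma}\le\exp\big\{(2+o(1))\gamma(1+\gamma)(p'-p)^2\big\}.$$

Apply this successively to the outcomes in block $i$. For some constant $c_1$,

$$\mathbb E_{Q_0}\mathrm{LR}_i^{1+\gamma}\le\exp\Big\{(2+o(1))\gamma(1+\gamma)\,k\delta^2\sum_{\tau=1}^B\big(|d_\tau|+c_1\Lambda^{-5}\big)^2\Big\}. \tag{12}$$

*Case I.* We have $\sum_\tau d_\tau^2\sim w/6$ and $B\Lambda^{-10}=o(w)$. The sum in (12) is thus $(1+o(1))w/6$. Taking $\gamma=\eta$ and using (5),

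$$\mathbb E_{Q_0}\mathrm{LR}_i^{1+\eta}\le N^{\eta(1+\eta)(1-\eta)^3+o(1)}.$$

The von Bahr–Esseen inequality then gives

$$\mathbb E_{Q_0}\Big|\frac1N\sum_i(\mathrm{LR}_i-1)\Big|^{1+\eta}\le2N^{-\eta}\Big(1+N^{\eta(1+\eta)(1-\eta)^3+o(1)}\Big).$$

This tends to zero because $(1+\eta)(1-\eta)^3<1$. So (11) holds, and Theorem 3.1 follows.

*Case II.* The sum in (12) is $O(w)$, and $k\delta^2w=O(k\delta^2+k\delta^3/\ell_m)$. The second term vanishes by hypothesis. The first is $o((k\ell_m^2)^{1/3})$, which vanishes because $k\ell_m^2=ka^2/(8\pi m^3)=O(1)$. Taking $\gamma=1$ gives $\mathbb E_{Q_0}\mathrm{LR}_1^2\to1$. So (11) holds, and Theorem 3.2 follows. ∎

## B Proof of Theorem 4.1

Consider a chart $n<\kappa$, with $\kappa=\infty$ under the null, and write $w=w_n$. All stochastic orders below are uniform over the laws considered. The weights satisfy

$$\sum_ig_i=1,\qquad\sum_i(2i+1)g_i=\frac{2w+1}3,\qquad\sum_ig_i^2\le\frac4{3w}.$$

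Let $e_j=\theta_j-\bar Y_{j,n}$. These variables are independent, centered and $\mathcal F_n$-measurable. Decompose

$$X_t=\xi_t+b_t+\delta\bar R_t\mathbf 1\{t\ge\kappa\},$$

where

$$\xi_t=\frac1k\sum_jR_{j,t}(Y_{j,t}-\mathbb EY_{j,t}),\qquad b_t=\frac1k\sum_jR_{j,t}e_j,\qquad\bar R_t=\frac1k\sum_jR_{j,t}.$$

Let $D^\xi(c)$ and $D^b(c)$ be the contributions of $\xi$ and $b$ to $D_n(c)$.

**Noise term.** Assumption 2.1 and Hoeffding's inequality give

$$\Pr\big(|D^\xi(c)|>x\big)\le2\exp(-3kwx^2/4).$$

By (1), there are at most $\exp\{(1+o(1))L/3\}$ candidates. At $x=(1+\epsilon)\frac23\delta_n$, the exponent is $-(1+\epsilon)^2(1+o(1))L/3$. Hence

$$\max_c|D^\xi(c)|\le\big(\tfrac23+o_p(1)\big)\delta_n,\qquad D^\xi(c)=o_p(\delta_n)\ \text{ for any single }c. \tag{13}$$

**Selection term.** Uniformly in $\theta_j$, we have $\sqrt n\,\mathbb E|e_j|\le(2\pi)^{-1/2}+o(1)$. When $\theta_j(1-\theta_j)\le1/(2\pi)$, this follows from the Cauchy–Schwarz inequality. On the remaining range, the central limit theorem and uniform integrability give $\sqrt n\,\mathbb E|e_j|=\sqrt{2\theta_j(1-\theta_j)/\pi}+o(1)$.

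The positive and negative parts $e_j^\pm$ each have mean $\mathbb E|e_j|/2$ and variance at most $1/(4n)$. By Assumption 2.2 and Chebyshev's inequality, simultaneously for all $t>n$,

$$\big|\mathbb E[b_t-b_{t-1}\mid\mathcal F_{t-1}]\big|=\Big|\frac1k\sum_jh_{j,t}e_j\Big|\le\lambda\max_\pm\frac1k\sum_je_j^\pm\le(1+o_p(1))\,\ell_n. \tag{14}$$

The martingale part of $b_t-b_n$ has increments with conditional variance at most $\lambda k^{-2}\sum_je_j^2$. Its terminal variance is thus $O(a/(mk))=o(\delta_n^2)$. By Doob's inequality, its maximum absolute value is $o_p(\delta_n)$. Combining this with (14) and (1),

$$\max_c|D^b(c)|\le(1+o_p(1))\,\ell_n\frac{2w+1}3+o_p(\delta_n)=\big(\tfrac16+o_p(1)\big)\delta_n. \tag{15}$$

**False alarms.** By (13) and (15), all statistics examined before round $\kappa$ are bounded by $(\frac56+o_p(1))\delta_n$. The number of charts is bounded. Hence $\operatorname{FA}(\hat T)\to0$, and $P(\hat T<\kappa)\to0$ under the alternatives.

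**Detection.** Take the largest chart index $n\le\kappa-\lfloor\eta m/8\rfloor$. Then $n\ge(1-\eta/4)\kappa$, so

$$\delta_n=(m/n)^{1/6}\delta_*\le(1+\eta/12)(m/\kappa)^{1/6}\delta_*.$$

Condition (3) therefore gives $|\delta|e^{-a(\kappa/m-1)}\ge(1+\eta/2)\delta_n$.

Since $w=o(m)$, there is a candidate $c$ with $c\le\kappa<c+\lceil w/L\rceil$. Its left window precedes the change. Its right window gives weight $1-o(1)$ to rounds $t\ge\kappa$.

By Assumption 2.2, $k\bar R_t$ stochastically dominates a $\operatorname{Binomial}(k,(1-\lambda)^{t-m})$ variable for $t\ge m$. Thus $\bar R_{\kappa+w}\ge(1-o_p(1))e^{-a(\kappa/m-1)}$. As $\bar R_t$ is nonincreasing, the shift contributes at least $(1+\eta/2-o_p(1))\delta_n$ in absolute value. By (13) and (15),

$$|D_n(c)|\ge\Big(\frac56+\frac\eta2-o_p(1)\Big)\delta_n.$$

This exceeds the limit in (2) with probability tending to one. Candidate $c$ is examined by round $\kappa+w_n\le\kappa+w_\kappa$. ∎

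## C Proofs for Section 5

*Proof of Proposition 5.1.* Let $J$ be the set of rounds in $[m(K-\frac12),mK]$, and define

$$U=\frac1{k|J|}\sum_{t\in J}\sum_jW_{j,t}(Y_{j,t}-\tilde\theta_j).$$

Take $\tilde\theta_j=\theta_j$ in case (a), and $\tilde\theta_j=\bar Y_{j,m}$ otherwise. Take $W_{j,t}=R_{j,t}/\prod_{t'\le t}(1-h_{j,t'})$ in case (c), and $W_{j,t}=R_{j,t}$ otherwise.

The weights are bounded and are determined before the corresponding outcomes. The centered outcomes therefore contribute $O_p((mk)^{-1/2})$ to $U$. The shift contributes at least $|\delta|\bar R_{mK}$ in absolute value, and $\bar R_{mK}$ is bounded away from zero with probability tending to one.

The remainder is the average over $J$ of $b_t=k^{-1}\sum_jW_{j,t}e_j$, where $e_j=\theta_j-\tilde\theta_j$. In each case, $\mathbb Eb_t^2=O(1/(mk))$:

- In (a), $b_t=0$.
- In (b), the terms of $b_t$ are independent and centered given the switching times.
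- In (c), $(b_t)_{t\ge m}$ is a martingale with $\mathbb Eb_m^2\le1/(4mk)$. Its increments have conditional variance $O(\lambda k^{-2}\sum_je_j^2)$.
- In (d), the same bounds apply to $b_m$ and to the martingale part. The total drift is at most $aKk^{-1}\sum_j|e_j|$, whose second moment is $O(a^2/m)=O(1/(mk))$.

Raising an alarm when $|U|>\rho^{1/2}(mk)^{-1/4}$ therefore makes both errors vanish. ∎

*Proof of Proposition 5.2.* Let $e_j=\frac12-\bar Y_{j,m}$. Under the null, let clinician $j$ switch with hazard $\lambda\mathbf 1\{e_j<0\}$. Given the baseline data, switching is independent of later outcomes, and $Y_{j,t}-\bar Y_{j,t-1}$ has mean $me_j/(t-1)$. Therefore

$$\mathbb E\big[R_{j,t}(Y_{j,t}-\bar Y_{j,t-1})\big]=\frac m{t-1}\big(1-(1-\lambda)^{t-m}\big)\,\mathbb Ee_j^+.$$

Since $\mathbb Ee_j^+\sim(8\pi m)^{-1/2}$ and $a=O(1)$, the sum over $m<t\le mK$ is at least $2c_0a\sqrt m$ for some $c_0>0$.

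Each clinician's total is the difference of $\sum_tR_{j,t}(Y_{j,t}-\frac12)$ and $\sum_tR_{j,t}(\bar Y_{j,t-1}-\frac12)$. Both have $L^2$ norm $O(\sqrt m)$, the first by orthogonality and the second by the triangle inequality. Clinicians are independent and $ka^2\to\infty$, so Chebyshev's inequality proves the first claim.

For the second claim, condition on the switching times. Each summand has mean at most $|\delta|$ in absolute value, which contributes at most $Kkm|\delta|$. By Doob's inequality, the partial sums of the centered outcomes have maximum $O_p(\sqrt{km})$. The centered running means contribute at most

$$\sum_t\Big|\sum_jR_{j,t}\big(\bar Y_{j,t-1}-\mathbb E\bar Y_{j,t-1}\big)\Big|,$$

whose expectation is $O(m\sqrt{k/m})=O(\sqrt{km})$. ∎
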